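\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bE}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\newcommand{\ep}{\varepsilon}
\newcommand{\tO}{\widetilde O}

\title{The Scale-Space Trees of White Noise and Preferential Attachment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the law of the trees that a linear scale-space assigns to pure noise, when the kernel is a fractional derivative of the Gaussian of large order $p$. Witkin's tree grows by splitting a uniformly chosen leaf. The topological tree of Luxemburg and Damelin grows by linear preferential attachment. Both statements hold in total variation for trees whose size is a small power of $p$. We also obtain explicit limit laws for a typical contour and for the positions at which the contours reach scale zero.
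\end{abstract}

\section{Introduction}
Scale-space filtering describes a signal by the way its zero crossings appear as the smoothing is reduced, and records this history in a tree (\cite{Wit,BWBD}). Luxemburg and Damelin \cite{LD} extended the construction from the Gaussian to its fractional derivatives. They also introduced a second, topological tree, intended to withstand noise. This suggests a question: \emph{what is the tree of the noise itself?} Its law is the natural baseline for deciding whether an observed tree reflects any signal. We give three answers for kernels of large order $p$.

\noindent (I) The topological tree of white noise converges to the preferential attachment tree of Barab\'asi and Albert \cite{BA}, and Witkin's tree converges to the random ternary increasing tree. This is our main result. It opens Section 4 and comes with an error bound.

\noindent (II) In Section 5 we show that, in the limit, the proportion of all contours that have $d$ children is $4/((d+1)(d+2)(d+3))$.

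\noindent (III) In the same section we follow the contours down to scale zero. At any positive scale the zero crossings are almost equally spaced. Their limiting positions have $\chi^2_1$ spacings and subdivide according to a Dirichlet law.

The kernels in question are
\[
g(x,\rho)=\alpha\rho^{p+1}\Lambda^e_p(x\rho)+\beta\rho^{p+1}\Lambda^o_p(x\rho),\qquad p>0,\quad(\alpha,\beta)\ne(0,0),
\]
where $\rho>0$ is the bandwidth. We need only their Fourier transforms \cite[Theorem 3.3]{LD}. The kernel is real, and for some complex $c\neq0$,
\begin{equation}\label{ft}
\hat g(\omega,\rho)=c\,\omega^pe^{-\omega^2/(2\rho^2)},\qquad\omega>0 .
\end{equation}
Let $f$ be Gaussian white noise on $\RR$ and put $\phi(x,\rho)=f*g(x,\rho)$. Fix an initial bandwidth, and let $I_*$ be the interval between consecutive zeros of $\phi$ that contains the origin. As $\rho$ increases, the ends of $I_*$ move along two curves, and new zeros are born in pairs between them. Each pair traces an arch, called a \emph{contour}. Its point of birth is its \emph{apex}.

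Number these contours in order of birth, breaking ties from left to right. Reading the $2n$ legs of the first $n$ contours from left to right gives a word $S_n$. (If there are fewer than $n$ contours, $S_n$ is the empty word.) Each of $1,\dots,n$ occurs twice, and the letters between the two copies of $i$ exceed $i$. Such words are called \emph{Stirling permutations} \cite{GS}. There are $1\cdot3\cdots(2n-1)$ of them, because contour $k+1$ can be born in any of $2k+1$ gaps.

The word determines both trees. In Witkin's tree $TW$ the gaps are the leaves, and a birth splits one leaf into three. In the topological tree $TT$ the vertices are the contours and a root. The parent of a contour is the smallest contour enclosing it, or the root if there is none. A vertex with $d$ children owns $d+1$ gaps. Thus a uniform choice of gap amounts to preferential attachment in $TT$; see \cite{Jan08} for this correspondence.

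Earlier work treats other aspects of these curves. Allen and Kon \cite{AK} recover a deterministic signal from their exact positions, and \cite{LD2} studies their bifurcations. For random functions, Farmer and Yerrington \cite{FY} showed that repeated differentiation makes the zeros almost equally spaced. The sign changes at one fixed point, under diffusion from random data, are studied in \cite{MSBC,DHZ}. The closest result we know is that of Sarnak and Wigman \cite{SW}: the nesting trees of band-limited Gaussian fields have a limiting law, which is not explicit. We know of no previous determination of the law of either scale-space tree.

Equal spacing alone does not prove (I). The field is correlated over about $\sqrt p$ consecutive gaps, and we must decide which single gap receives a contour. Our main device is to translate only the high frequencies of the noise. This preserves its law, leaves the existing contours in place, and moves all future contours by a prescribed number of gaps.

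\section{Conventions for a Random Scale-Space}
Put
\[
q=p+\tfrac12,\qquad\ep=q^{-1/2},\qquad\rho=\ep e^t .
\]
We call $t$ the \emph{time}. It increases towards finer scales. By \eqref{ft}, $\phi$ is a positive function of $t$ times $u=\operatorname{Re}W$, where
\begin{equation}\label{W}
W(x,t)=\int_0^\infty\psi_t(\omega)e^{i\omega x}\,dZ(\omega),\qquad
\psi_t(\omega)=c_qe^{-qt}\omega^p\exp\left(-\tfrac q2e^{-2t}\omega^2\right).
\end{equation}
Here $Z$ is standard complex white noise and $\int\psi_t^2=1$. Multiplying $dZ$ by a deterministic function of modulus one preserves its law. In particular $\alpha$ and $\beta$ play no role. Also $W(e^{-s}x+a,t+s)$ has the law of $W(x,t)$. We use this invariance freely, and take $I_*$ at time $0$.

Under $\psi_0^2\,d\omega$ the variable $q\omega^2$ has the Gamma$(q)$ law. It follows that, at any one point, $u,u_x,u_t$ are independent with variances $\frac12,\frac12e^{2t},\frac12q$. Moreover
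\begin{equation}\label{heat}
u_t=-q\,(e^{-2t}u_{xx}+u).
\end{equation}
Rice's formula shows that the zeros at time $t$ have density $e^t/\pi$, and that a vertical segment contains finitely many zeros. Bulinskaya's lemma says that a smooth random map $\RR^d\to\RR^{d+1}$ with locally bounded one-point densities almost surely has no zero. Both facts are in \cite{AW}. In particular, at a fixed time all zeros are almost surely simple.

\begin{lemma}\label{lines}
Almost surely, each simple zero continues for all later times as a simple zero $x=X(t)$. Between two such curves, new zeros appear only in pairs at apexes.
\end{lemma}
\begin{proof}
By Bulinskaya's lemma $\nabla u\ne0$ on the zero set. Near a point with $u=u_x=0$, equation \eqref{heat} shows that the zero set is an arc with $t-t_0\sim e^{2t_0}(x-x_0)^2/(2q)$. This is an apex. So a simple zero continues unless it escapes to infinity in finite time.

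Suppose $X(t)\to+\infty$ between two rational times $s<s'$, with $X$ defined at $s$. By ergodicity there are infinitely many zeros to the right of $X(s)$. The curves cannot cross. Hence the number of zeros on $\{k\}\times[s,s']$ tends to infinity with the integer $k$. This is impossible for a stationary sequence of finite random variables. Escape to $-\infty$ is excluded in the same way.
\end{proof}

We call the curves $x=X(t)$ \emph{lines}. An \emph{interval} at time $t$ is a gap between consecutive zeros, and we identify it with its left end. Its \emph{descendants} at a later time are the intervals between its two bounding lines. Their number is one plus twice the number of apexes that have appeared there.

For a nonnegative, translation covariant function $F$ of an interval, define its mean over the intervals at time $t$ by
\[
\bE_t[F]=\pi e^{-t}\,\EE\sum_{z\in[0,1],\ u(z,t)=0}F(z).
\]
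This defines a probability $\bP_t$, the Palm law. For $s<t$ we have the mass transport identities
\begin{equation}\label{mt}
\bE_s\Big[\sum_{I'\text{ a descendant at time }t}F(I')\Big]=e^{t-s}\,\bE_t[F],
\qquad
\EE F(I_*)=\frac1\pi\bE_0\big[|I|\,F\big].
\end{equation}
For the first, count pairs with the ancestor in $[0,1)$ and the descendant in $[k,k+1)$, translate by $-k$, and sum over $k$. The second is proved in the same way. In particular, the number $N(t)$ of descendants has $\bE_0N(t)=e^t$, and $\bE_0|I|=\pi$.

Given times $t_0<\dots<t_j$, the \emph{pattern} of an interval at time $t_0$ is the ordered family tree of its descendants at these times. The \emph{type} of an interval at time $t_i$ is the pattern of its ancestor, together with its own place in that pattern. A \emph{mark} is a function of the type with values in $\{0,1\}$.

\medskip\noindent\textbf{Remark}: Replacing white noise by Gaussian noise with spectral density $|\omega|^{-\kappa}$ only replaces $p$ by $p-\kappa/2$ in \eqref{W}. Our results therefore also cover $1/f$ noise and fractional Brownian motion.

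\section{Review of Gaussian Estimates}
We adapt several standard estimates so that they are uniform in $p$. From now on $p$ is large and $M=\log^2q$. The symbol $\tO$ means $O$ up to a fixed power of $M$. The symbol $O(\ep^\infty)$ means $O(\ep^\ell)$ for every $\ell$. An event is \emph{overwhelming} if it fails with probability $O(\ep^\infty)$.

Sobolev's inequality on unit squares and Gaussian concentration give the following fact.

\smallskip\noindent
(G) Consider a centred Gaussian field on a rectangle whose sides lie between $1$ and a fixed power of $1/\ep$. If its derivatives of order at most $k+2$ have standard deviation $O(\sigma)$, then overwhelmingly those of order at most $k$ are bounded by $M\sigma$.
\smallskip

Write $e^{-t}\omega=1+\ep s$. Under $\psi_t^2\,d\omega$, the logarithm of the density of $s$ has second derivative at most $-2$, and its maximum is at $O(\ep)$. Hence
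\begin{equation}\label{tail}
\int_{|s|>r}\psi_t^2\,d\omega\le Ce^{-cr^2}.
\end{equation}
Define the envelope $V$ and its restriction $v$ by
\[
W(x,t)=e^{ie^tx}\,V(\xi,\tau),\qquad\xi=\ep e^tx,\quad\tau=t/\ep,\qquad v(\tau)=V(0,\tau).
\]
Thus $V=\int\psi_te^{is\xi}dZ$. We have $\partial_\tau\psi_t=(2s+\ep s^2)\psi_t$ and $\partial_\tau s=-(1+\ep s)$. By \eqref{tail}, each derivative of $V$ has standard deviation $O(1)$ for $|\xi|\le1$, so (G) applies. The same formulas give an approximate Cauchy--Riemann equation,
\begin{equation}\label{CR}
V_\tau+2iV_\xi=-i\xi V-\ep\xi V_\xi-\ep V_{\xi\xi}.
\end{equation}
The process $v$ is stationary, with covariance
\begin{equation}\label{cov}
\EE\,v(\tau)\overline{v(0)}=(\cosh\ep\tau)^{-q}\le(1+\tau^2/2)^{-1}.
\end{equation}
The variables $v(\tau)$ and $v'(\tau)$ are independent standard complex Gaussians. In particular $\PP(|v(\tau)|<r)\le r^2$.

\begin{lemma}\label{count}
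The number of zeros of $u$ on $[0,1]\times\{0\}$ exceeds $k$ with probability at most $Ce^{-ck}$. The same holds on $\{0\}\times[0,\ep]$.
\end{lemma}
\begin{proof}
The functions $u(z,0)$ and $u(0,\ep z)$ extend holomorphically to $|z|<4$. Their second moments there are at most $\int\psi_0^2e^{8\omega}d\omega$ and $(\cos8\ep)^{-q}$, which are bounded. So their maximum moduli on $|z|\le3$ have bounded second moments. If one of them has $k$ zeros in $[0,1]$, Jensen's formula makes its maximum at least $3^k|u(0,0)|$. Since $u(0,0)$ has a bounded density, the claim follows.
\end{proof}

Suppose that intervals with left end in $[0,1]$ at time $0$ can have a certain property only on an event $B$. By Lemma \ref{count},
\begin{equation}\label{palm}
\bP_0(\text{property})\le\min\left\{\pi M\,\PP(B)+O(\ep^\infty),\ C\,\PP(B)^{1/2}\right\}.
\end{equation}

\begin{lemma}\label{phase}
Let $1\le L\le1/\ep$. Overwhelmingly, if $|v(0)|\ge2M\ep L$, then for $|x|\le L$ we have $W(x,0)\ne0$ and
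\[
|\partial_x\arg W(x,0)-1|\le2M\ep/|v(0)| .
\]
Consequently $\bE_0\big||I|-\pi\big|=\tO(\ep^{1/2})$.
\end{lemma}
\begin{proof}
The first claim follows from $W(x,0)=e^{ix}V(\ep x,0)$ and $|V_\xi|\le M$. Take $L=5$ and discard the event $|v(0)|<\ep^{1/2}$. Each interval starting in $[0,1]$ then has length $\pi+\tO(\ep^{1/2})$. By \eqref{palm}, $\bE_0(\pi-|I|)_+=\tO(\ep^{1/2})$. Now use $\bE_0|I|=\pi$.
\end{proof}

By \eqref{mt}, we may therefore replace $I_*$ by an interval with law $\bP_0$, at a cost of $\tO(\ep^{1/2})$ in total variation.

\begin{lemma}\label{guard}
Fix $\ell$. For large $p$ and all $R\ge\ep^{-10}$, with probability $1-O(R^{-\ell})$ some line stays in $R<x<2R$ for $0\le t\le\log R$. The same holds for $-2R<x<-R$.
\end{lemma}
\begin{proof}
Sample $u(\cdot,0)$ at $k=\lfloor R^{1/4}\rfloor$ equally spaced points across $(R,3R/2)$. The covariance of $W(\cdot,0)$ is the Fourier transform of $\psi_0^2$, and $\|(\psi_0^2)^{(m)}\|_1\le C_mq^m$ for large $p$. As $q\le R^{1/5}$, the correlations between the samples are $O(R^{-m/2})$. Take $m$ large. The samples are then within $O(R^{-\ell})$ of independent ones in total variation. So with probability $1-O(R^{-\ell})$ there are at least $k/4$ zeros in $(R,3R/2)$, and likewise in $(3R/2,2R)$.

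By Lemma \ref{count}, with probability $1-O(R^{-\ell})$ the vertical segments at $x=R$ and $x=2R$ each contain at most $2\ep^{-1}\log^3R<k/5$ zeros. The line starting nearest to $3R/2$ cannot reach either segment, because all the lines in between would have to cross that segment first.
\end{proof}

The next lemma is a form of the stability argument for nodal sets used by Nazarov and Sodin \cite{NS}.

\begin{lemma}\label{stable}
Let $t_0<\dots<t_j$ lie in $[-21\log(1/\ep),1]$ and be at least $\ep$ apart. Let $\tilde u$ be a copy of $u$, jointly Gaussian with it. Suppose that the derivatives of $u-\tilde u$ of order at most $3$ have standard deviation $O(\ep^\infty)$, uniformly on $\RR\times[t_0,t_j]$.

Then for each $\ell$ the following holds with probability $1-O(\ep^\ell)$. At each time $t_i$ the zeros of $u$ and $\tilde u$ can be paired, including all those with $|x|\le1/\ep$, so that partners have the same type and are less than $\ep^\ell$ apart.
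\end{lemma}
\begin{proof}
Apply Lemma \ref{guard} with $R=\ep^{-30}$, rescaled to start at $t_0$. It gives two lines, one on each side of $|x|\le2/\ep$, that stay well inside the rectangle $Q=[-3Re^{-t_0},3Re^{-t_0}]\times[t_0,t_j]$.

The size of $Q$ and the density of $(u,u_x,u_t)$ are bounded by powers of $1/\ep$. Overwhelmingly, so is the $C^2$ norm of $u$ on $Q$. Consider the event that $|(u,u_x,u_t)|<\kappa$ somewhere in $Q$, or that $|(u,u_x)|<\kappa$ somewhere in $Q$ at a time $t_i$. A union bound over a net of mesh $\kappa$ shows that its probability is at most $\ep^{-C}\kappa+O(\ep^\infty)$. Take $\kappa=\ep^{C+\ell}$ and discard this event. By Sobolev's and Markov's inequalities, overwhelmingly $\|u-\tilde u\|_{C^1(Q)}\le\kappa\ep^\ell/10$.

Put $u_\theta=u+\theta(\tilde u-u)$ for $0\le\theta\le1$. On its zero set $|\nabla u_\theta|\ge\kappa/2$, and $|\partial_xu_\theta|\ge\kappa/2$ at the times $t_i$. So the zero set moves by an isotopy, at speed less than $\ep^\ell$, and stays transversal to each level $t=t_i$. The two lines stay in $Q$. Between them, the way in which zeros at consecutive times are joined does not change.
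\end{proof}

By Rice's formula, a zero lies within $\ep^\ell$ of a given point with probability $O(\ep^\ell)$. So in Lemma \ref{stable} the two fields overwhelmingly have the same number of marked zeros in any given segment of $[-1/\ep,1/\ep]$.

\section{The Trees of White Noise}
\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. For every kernel of order $p>0$, every initial bandwidth and every $n\ge1$, the total variation distance between the law of $S_n$ and the uniform law on Stirling permutations is at most
\[
C\left(n\,p^{-1/21}\right)^{1/3}.
\]
Thus, up to this error, the first $n$ contours arrive by the following rules.

\noindent i) In $TW$, each new contour splits a uniformly chosen leaf.

\noindent ii) In $TT$, contour $k+1$ attaches to a given vertex having $d$ children with probability $(d+1)/(2k+1)$.
\end{theorem}

The proof needs two lemmas. We divide time into steps of length $\delta$, where
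\[
\delta=\ep^{4/5},\qquad H=\delta/\ep=\ep^{-1/5}.
\]
For an interval at time $t$, let $\nu$ be the number of apexes between its bounding lines during $(t,t+\delta]$. Call the interval \emph{crowded} if the sum of $\nu$ over the intervals at most $H$ places from it, including itself, is at least $2$.

The first lemma says that births are isolated. It uses the observation of Nye and Berry \cite{NB} that an extra wave crest begins at a zero of the complex field.

\begin{lemma}\label{crowd}
$\bE_0\big[(1+2\nu)\mathbf 1_{\rm crowded}\big]=O(\delta\ep^{1/4})$.
\end{lemma}
\begin{proof}
Put $L=HM^2$ and $Q=[-3L,3L]\times[0,\delta]$. We claim that the following hold outside an event of probability $\tO(\delta\ep^{1/3})$.
\begin{itemize}
\item[(a)] On both horizontal sides of $Q$, $W\ne0$ and $|\partial_x\arg W-1|\le1/2$.
\item[(b)] Each vertical segment of $Q$ at $x=\pm L,\pm3L$ has at most $2HM$ zeros of $u$.
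\item[(c)] $W$ has at most one zero in $Q$, and its real Jacobian there is nonzero.
\end{itemize}
By Lemma \ref{phase}, (a) fails with probability $\tO(\delta^2)$. By Lemma \ref{count}, (b) is overwhelming.

For (c), put $\lambda=4L\ep=4M^2\delta$ and $d=\lambda^{1/3}$. In envelope coordinates $Q$ lies in $[-\lambda,\lambda]\times[0,H]$. We may assume that the derivatives of $V$ of order at most $2$ are bounded there by $M$. A zero $(\xi,\tau)$ then forces $|v(\tau')|\le2M\lambda$ at the nearest point $\tau'$ of $\lambda\mathbb Z\cap[0,H]$.

First suppose that two zeros have $\tau$ coordinates at least $d$ apart. By \eqref{cov}, the joint density of $v(\tau')$ and $v(\tau'')$ is $O(1+|\tau'-\tau''|^{-2})$. Summing over pairs of grid points bounds the probability by
\[
C\,\frac H\lambda\cdot\frac{H+1/d}{\lambda}\,(M\lambda)^4=\tO\big(H^2\delta^2+H\delta^{5/3}\big).
\]
Next suppose that a zero has vanishing Jacobian, or that a second zero has $\tau$ coordinate within $d$ of it. Then some unit directional derivative of $V$ at that zero is $O(Md)$. By \eqref{CR}, $V_\tau=-2iV_\xi+O(M\lambda)$, so both partial derivatives are $O(Md)$. Hence $|v'(\tau')|=O(Md)$ as well. The probability of this is at most
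\[
C\,\frac H\lambda(M\lambda)^2(Md)^2=\tO\big(H\delta^{5/3}\big).
\]
Since $H\delta^{2/3}=\ep^{1/3}$ and $H^2\delta=\ep^{2/5}$, the claim follows.

Assume (a)--(c). Consecutive zeros on a horizontal side are less than $7$ apart, and $L/8>2HM$. As in Lemma \ref{guard}, the two lines starting nearest to $2L$ stay in $(L,3L)$. By (c), one of them avoids the zeros of $W$. Choose such a line in $(-3L,-L)$ too, and let $\Omega$ be the part of $Q$ between the chosen lines.

Suppose that $\Omega$ contains $k$ intervals at time $0$ and $m$ apexes. Along the two lines $W$ is purely imaginary and nonzero, so its argument is constant. By (a), the argument increases by $\pi k$ along the side $t=0$, and by $\pi(k+2m)$ along the side $t=\delta$. So $W$ has winding number $\pm m$ on $\partial\Omega$, and (c) gives $m\le1$.

An interval starting in $[0,1]$ at time $\delta$ has at least $L/8$ intervals of $\Omega$ on each side. Its ancestor therefore has more than $H$ on each side, and is not crowded. By \eqref{mt}, the expectation in the lemma equals $e^\delta\,\bP_\delta(\text{the ancestor is crowded})$. By \eqref{palm} and scaling, this is $\tO(\delta\ep^{1/3})$.
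\end{proof}

The second lemma says that an interval splits at rate $1/2$, whatever its history.

\begin{lemma}\label{forget}
Let $t_i=i\delta$, and suppose $t_j\le20\log(1/\ep)+1$. Uniformly over marks $a$ of intervals at time $t_j$, relative to $t_0,\dots,t_j$,
\[
\bE_{t_j}\big[a\,\mathbf 1_{\nu=1}\big]=\frac\delta2\,\bE_{t_j}[a]+\tO(\delta\ep^{1/10}).
\]
\end{lemma}
\begin{proof}
Put $\eta=M\ep$ and $K=\lceil\ep^{-1/10}\rceil$. Rescale so that $t_j=-\eta$. For an interval at time $\eta$, let $b$ indicate that it has exactly three descendants at time $\delta-\eta$. The mean number of apexes between its bounding lines in that period is $(e^{\delta-2\eta}-1)/2$. By Lemma \ref{crowd},
\begin{equation}\label{rate}
\bE_\eta[b]=\delta/2+\tO(\delta\ep^{1/5}).
\end{equation}
We use the following counts.
\begin{itemize}
\item $A$ counts the zeros in $[0,1]$ at time $-\eta$ with $a=1$.
\item $F$ counts those among them with $\nu=1$.
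\item $B_\pm$ counts the zeros in $[\mp M^3,\ \pi K\pm M^3]$ at time $\eta$ with $b=1$.
\end{itemize}
By \eqref{tail}, the frequencies $\omega>1$ contribute $O(\ep^\infty)$ to the standard deviation of $W$ and of each derivative when $t\le-\eta$. The same is true of the frequencies $\omega<1$ when $\eta\le t\le\delta$.

\smallskip\noindent\emph{Step 1: independence.} Construct $W'$ by resampling $Z$ on $(1,\infty)$, and $W''$ by independently resampling $Z$ on $(0,1]$. These two fields are independent. By Lemma \ref{stable}, overwhelmingly $A(W)=A(W')$ and $B_\pm(W)=B_\pm(W'')$. Lemma \ref{count} bounds the moments of these counts, so
\begin{equation}\label{indep}
\EE[AB_\pm]=\EE A\cdot\EE B_\pm+O(\ep^\infty),\qquad
\EE B_\pm=K\big(1+\tO(1/K)\big)\,\bE_\eta[b].
\end{equation}

\noindent\emph{Step 2: translating the high frequencies.} For $0\le m<K$ define
\[
W_m(x,t)=\int_0^\infty\psi_t(\omega)\,e^{i\omega x}\,e^{i\pi m(\omega-1)_+}\,dZ(\omega).
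\]
Each $W_m$ has exactly the law of $W$. Lemma \ref{stable} applies to the real parts of $W_m$ and $W$ at the times $t_0,\dots,t_j$. It also applies to the real parts of $W_m(x,t)$ and $(-1)^mW(x+\pi m,t)$ at the times $\eta$ and $\delta-\eta$.

It remains to follow the lines across the rectangle $|x|\le5K$, $|t|\le\eta$. Write $w(t)=W(0,t)$ and
\[
\Delta_m=e^{-ix}W_m(x,t)-w(t)=\int_0^\infty\psi_t\left(e^{i(\omega-1)x+i\pi m(\omega-1)_+}-1\right)dZ .
\]
In this rectangle $|\omega-1|=O(\ep(M+|s|))$. So $\Delta_m$ and its derivatives in $x$ and $\tau$ have standard deviation $O(KM\ep)$. By (G), overwhelmingly
\[
|\Delta_m|,\ |\partial_x\Delta_m|\le r:=KM^2\ep\qquad\text{for all }m .
\]
Also $|v'|\le M$ overwhelmingly on $[-M,M]$. A net of mesh $r/M$ shows that $|w|\ge100r$ on $[-\eta,\eta]$, except with probability $O(M^2r)=\tO(K\ep)$.

On these events let $\vartheta(t)$ be a continuous argument of $w(t)$. Then $\arg W_m-x-\vartheta(t)$ and its $x$ derivative are at most $1/50$ in absolute value. Hence $\operatorname{Re}W_m$ has no apex in the rectangle, and its lines there satisfy
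\begin{equation}\label{track}
\left|X^m_k(t)-\left(\pi/2+\pi k-\vartheta(t)\right)\right|\le1/50 .
\end{equation}
Each change of $\vartheta$ by $\pi$ produces a zero of $u(0,\cdot)$. By Lemma \ref{count}, the oscillation of $\vartheta$ is overwhelmingly $O(M^2)$. Lines starting near the origin therefore stay in the rectangle.

\smallskip\noindent\emph{Step 3: averaging.} Work on the events above and on those supplied by Lemma \ref{stable} with $\ell=10$. Exclude also zeros within $\ep^{10}$ of $0$ or $1$ at time $-\eta$. The total excluded probability is $\tO(K\ep)$.

There is at most one zero $X_k^0(-\eta)$ of $u$ in $[0,1]$. If there is none, $A$ and all $F(W_m)$ vanish. Otherwise, by \eqref{track}, its partner for $W_m$ is $X^m_k(-\eta)$, which has the same mark $a$. This interval has $\nu=1$ exactly when $X^m_k(\eta)$ has $b=1$. At time $\eta$ we compare $W_m$ with the translate of $W$. By \eqref{track}, the zero of $u$ near $X_k^m(\eta)+\pi m$ is $X^0_{k+m}(\eta)$. Therefore
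\[
F(W_m)=A\cdot b\big(X^0_{k+m}(\eta)\big),
\]
where the right side refers only to $W$. The zeros $X^0_{k+m}(\eta)$ are consecutive and equal $\pi m+O(M^2)$. Summing over $m$ gives
\[
AB_-\le\sum_{m=0}^{K-1}F(W_m)\le AB_+ .
\]
By Lemma \ref{count}, the excluded event contributes $K\,\tO(K\ep)$ to the expectation of each of the three terms. The middle term has expectation $K\,\EE F$. With \eqref{rate} and \eqref{indep} we obtain
\[
\EE F=\frac\delta2\,\EE A+\tO\big(\delta/K+K\ep\big)=\frac\delta2\,\EE A+\tO(\delta\ep^{1/10}).
\]
Multiplying by $\pi e^\eta$ proves the lemma.
\end{proof}

Our comparison object is the \emph{ternary Yule process}. It starts from one individual, and each individual independently splits into three ordered ones at rate $1/2$. The number of splits by time $T$ is negative binomial: it equals $k$ with probability
\begin{equation}\label{nb}
\binom{2k}k4^{-k}e^{-T/2}(1-e^{-T})^k .
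\end{equation}
The population times $e^{-T}$ converges almost surely to a $\chi^2_1$ variable \cite[Lemma 3]{BG}.

\begin{proof}[Proof of Theorem \ref{main}]
We may assume that $p$ is large and $n\le p^{1/21}$, and we work under $\bP_0$. Let $\Pi_j$ be the pattern at the times $t_i=i\delta$, $i\le j$. Let $N_j=N(t_j)$, and let $\nu_{j,i}$ be the value of $\nu$ for the $i$th descendant at time $t_j$.

Apply Lemma \ref{forget} to the mark indicating that $\bP_0(\nu_{j,i}=1\mid\Pi_j)>\delta/2$, and to its complement. Transport the result to time $0$ by \eqref{mt}, and do the same with Lemma \ref{crowd}. For $t_j\le20\log(1/\ep)+1$ this gives
\begin{align}
\bE_0\sum_{i\le N_j}\big|\bP_0(\nu_{j,i}=1\mid\Pi_j)-\delta/2\big|&=e^{t_j}\,\tO(\delta\ep^{1/10}),\label{one}\\
\bE_0\sum_{i\le N_j}(1+2\nu_{j,i})\,\mathbf 1_{i\text{ crowded}}&=e^{t_j}\,O(\delta\ep^{1/4}).\label{two}
\end{align}
Suppose $N_j\le H$. If the next step contains two or more apexes, then every descendant is crowded. In the Yule process with at most $H$ individuals, a single split of a given individual has probability $\delta/2+O(H\delta^2)$. Two or more splits have probability $O(H^2\delta^2)$. So by \eqref{one} and \eqref{two}, the total variation distance between the two transition laws, integrated over $\{N_j\le H\}$, is $e^{t_j}\tO(\delta\ep^{1/10})$.

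Couple the two processes step by step up to a time $T\le20\log(1/\ep)$ that is a multiple of $\delta$. We have $\bP_0(N(T)>H)\le e^T/H$ and $\sum_{t_j<T}\delta e^{t_j}\le e^T$. Hence the patterns agree, and no step contains two births, except with probability
\begin{equation}\label{couple}
e^T\,\tO(\ep^{1/10})\le Ce^Tp^{-1/21}.
\end{equation}
In that case the pattern determines the order and the place of every birth before $T$.

In the Yule process each split occurs at a uniformly chosen individual, so its first $n$ splits give a uniform Stirling permutation. By \eqref{nb}, it has fewer than $n$ splits by time $T$ with probability at most $2\sqrt n\,e^{-T/2}$. Take the least admissible $T$ with $e^T\ge n^{1/3}p^{2/63}$. Both errors are then $O(n^{1/3}p^{-1/63})$.
\end{proof}

The tree in (ii) is the random plane recursive tree. Its degree proportions \cite{Jan05} and its height \cite{Pit} satisfy the limits below. Convergence in total variation transfers them to white noise.

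\begin{cor}
Let $n\to\infty$ with $n=o(p^{1/21})$, and form the topological tree of the first $n$ contours. In probability, the proportion of vertices with $d$ children tends to $4/((d+1)(d+2)(d+3))$. The height divided by $\log n$ tends in probability to $1/(2\gamma)$, where $\gamma e^{1+\gamma}=1$.
\end{cor}

\section{Properties of the Complete Contours}
So far we have considered the first contours below one interval. We now include all coarser scales, and then all finer ones.

Choose a zero at time $0$ according to $\bP_0$, and call the contour through it the \emph{typical contour}. Each contour has two legs, so this gives equal weight to all contours born before time $0$. Only these contours are counted in the next theorem.

\begin{theorem}\label{typical}
For every $p>0$, almost surely every zero lies on a contour, and the time since the apex of the typical contour is exponential with mean $1$. As $p\to\infty$,
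\begin{itemize}
\item[(i)] the probability that it has $d$ children tends to $\dfrac4{(d+1)(d+2)(d+3)}$;
\item[(ii)] the probability that it encloses $m$ contours tends to $\dfrac2{(2m+1)(2m+3)}$.
\end{itemize}
\end{theorem}
\begin{proof}
Apply \eqref{mt} to the indicator of being a leftmost descendant. It shows that the chosen zero lies on a line coming from time $-T$ with probability $e^{-T}$. Every other zero lies between two such lines, and so comes from an apex after time $-T$. This proves the first assertion.

Let $\mathcal T$ be the ordered tree formed by the typical contour and the contours inside it. Let $\mathcal Y_s$ be the topological tree of the Yule process at time $s$. Fix a finite ordered tree $\mathfrak t$. By \eqref{mt}, $\bP_0(\mathcal T=\mathfrak t)$ is at least $2e^{-T}$ times the mean number of contours, below an interval at time $-T$, whose tree at time $0$ is $\mathfrak t$. In the Yule process the mean birth rate at time $T-s$ is $\frac12e^{T-s}$. Round $T$ to a multiple of $\delta$. Then \eqref{couple} and Fatou's lemma give
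\[
\liminf_{p\to\infty}\bP_0(\mathcal T=\mathfrak t)\ge\int_0^Te^{-s}\,\PP(\mathcal Y_s=\mathfrak t)\,ds .
\]
Let $T\to\infty$. These lower bounds sum to $1$, so $\mathcal T$ converges in law to $\mathcal Y$ stopped at an independent exponential time of mean $1$.

A root with $k$ children gains another at rate $(k+1)/2$. A root with $k$ descendants gains another at rate $k+1/2$. So the limiting probabilities of at least $d$ children and of at least $m$ descendants are
\[
\prod_{k<d}\frac{k+1}{k+3}=\frac2{(d+1)(d+2)},\qquad
\prod_{k<m}\frac{2k+1}{2k+3}=\frac1{2m+1}.
\]
Taking differences gives (i) and (ii).
\end{proof}

Witkin \cite{Wit} localizes a zero crossing by following its line to scale zero. We call $\lim_{t\to\infty}X(t)$ the \emph{foot} of the line.

\begin{theorem}\label{feet}
For large $p$, almost surely every line has a foot. Let $J$ be the segment between the feet of the two lines bounding $I_*$. As $p\to\infty$, the following hold in law.
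\begin{itemize}
\item[(i)] $|J|/|I_*|$ converges to $\chi^2_1$.
\item[(ii)] For fixed $n$, the feet of the first $n$ contours cut $J$ into $2n+1$ pieces. Their relative lengths and $S_n$ converge jointly to a Dirichlet$(\frac12,\dots,\frac12)$ vector and an independent uniform Stirling permutation.
\end{itemize}
\end{theorem}
\begin{proof}
We work under $\bP_0$ and round fixed times to multiples of $\delta$. Let $D(t)$ be the distance between the two bounding lines, and let $Y(t)=e^{-t}N(t)$. Let $T_1$ be the first multiple of $\delta$ above $20\log(1/\ep)$.

\smallskip\noindent\emph{After time $T_1$.} For $t\ge T_1$, use Lemma \ref{guard} with $R=e^{t/2}$ and $\ell=8$, then \eqref{palm}, and rescale to time $t$. Under $\bP_t$, a bounding line moves more than $4e^{-t/2}$ during $[t,t+1]$ with probability $O(e^{-2t})$. By \eqref{mt}, the corresponding probability under $\bP_0$ is $O(e^{-t})$. Sum over $t=T_1,T_1+1,\dots$. By the Borel--Cantelli lemma the feet exist, and $D(\infty)-D(T_1)\to0$ in probability. Scale invariance gives feet for lines starting at all other times.

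\smallskip\noindent\emph{At time $T_1$.} Sum the lengths of the descendants. By \eqref{mt}, scaling and Lemma \ref{phase},
\[
\bE_0|D(T_1)-\pi Y(T_1)|\le\bE_0\big||I|-\pi\big|\longrightarrow0 .
\]

\noindent\emph{Between a fixed time $T$ and $T_1$.} Put
\[
m_j=\sum_i\nu_{j,i},\qquad m_j'=\min(m_j,\ 1+N_j/H).
\]
An uncrowded interval has $\nu\le1$, and uncrowded intervals with $\nu=1$ are more than $H$ places apart. Hence $\bE_0(m_j-m_j')$ is bounded by \eqref{two}. We have
\[
Y(t_{j+1})-Y(t_j)=e^{-t_{j+1}}\big(2m_j-(e^\delta-1)N_j\big).
\]
By \eqref{one} and \eqref{two}, this equals $\mu_j+r_j$, where
\[
\mu_j=2e^{-t_{j+1}}\big(m_j'-\bE_0[m_j'\mid\Pi_j]\big),\qquad\bE_0|r_j|=\tO(\delta\ep^{1/10}).
\]
The sum of the $|r_j|$ up to $T_1$ tends to $0$ in mean. The variables $\mu_j^*=\mu_j\mathbf 1_{Y(t_j)\le\sqrt H}$ are martingale differences, and
\[
\bE_0(\mu_j^*)^2\le4e^{-2t_j}\big(1+e^{t_j}H^{-1/2}\big)\,\bE_0m_j\le C\delta\big(e^{-t_j}+H^{-1/2}\big).
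\]
Their variances between $T$ and $T_1$ sum to $O(e^{-T})+o(1)$.

Fix $\kappa>0$. By Doob's and Markov's inequalities, outside probability $O(\kappa^{-2}e^{-T})+o(1)$ three things hold: all partial sums of the $\mu_j^*$ from time $T$ have modulus at most $\kappa/2$; the sum of the $|r_j|$ is at most $\kappa/2$; and $Y(T)\le\sqrt H-\kappa$. By induction all the indicators then equal $1$, and $|Y(T_1)-Y(T)|\le\kappa$.

\smallskip
Combining the three ranges, for every $\kappa>0$,
\[
\lim_{T\to\infty}\ \limsup_{p\to\infty}\ \bP_0\big(|D(\infty)-\pi Y(T)|>\kappa\big)=0 .
\]
By \eqref{mt} and scaling, the same approximation holds simultaneously for all descendants at any fixed time $T'$. Now use \eqref{couple}. The history up to $T'$, together with the distances between the feet of its lines, converges to the Yule history together with $\pi$ times the normalized limiting populations of its individuals.

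The total limiting population is $\chi^2_1$, and $|I_*|\to\pi$ in probability. This gives (i). At the $n$th split of the Yule process, the $2n+1$ individuals start independent copies of the process. Their limiting populations are a common factor times independent $\chi^2_1$ variables, which are independent of the past. Their proportions therefore have the stated Dirichlet law. Letting $T'\to\infty$ gives (ii).
\end{proof}

\section{Conclusion}
For kernels of large order, pure noise has an explicit description in scale-space.

\noindent(a) By Theorem \ref{main}, its contours form an asymptotically uniform Stirling permutation. This gives the joint law of the two trees, for every choice of $\alpha$ and $\beta$.

\noindent(b) By Theorem \ref{typical}, two thirds of the contours are leaves in the limit, and the probability of $d$ children decays only like $4d^{-3}$. Vertices of large degree in a topological tree therefore arise with no signal present.

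\noindent(c) By Theorem \ref{feet}, localization at scale zero turns almost equal spacings into $\chi^2_1$ spacings.

The exponent $1/21$ comes from the proof, and we do not claim that it is sharp. Our estimates give no useful bound for the small orders used in the experiments of \cite{LD}. The law of the trees at a fixed order, including the Gaussian kernel itself, is not determined here.

\end{document}
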